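\documentclass[a4paper,11pt]{article}
\usepackage{times,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\mathrm{def}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\done}{\hfill $\Box$\par\medskip}
\newcommand{\pf}[1]{\noindent{\em #1. }}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\LARGE The geometries of geometric--optical illusions:\\ A representation theorem
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
{\bf Abstract} --- In the model of Ehm and Wackermann, a context pattern is a unit vector field $v$. It induces the metric tensor $I+2\alpha\,v\otimes v$, and straight lines are perceived as shortest paths of this metric. For every strength $\alpha>0$ and every dimension $n\ge2$, we determine all distance functions on $\R^n$ that are locally uniform limits of distances induced by smooth, arbitrarily fine contexts. With $\lambda=\sqrt{1+2\alpha}$, they are exactly the length metrics between the Euclidean metric and $\lambda$ times it whose inscribed Riemannian (John ellipsoid) volume density is at most $\lambda$ almost everywhere. No further regularity is assumed, and the limits need not be Riemannian. If the context covers only a local fraction $m$ of the field, the exact bound is $1+(\lambda-1)m$. Prescribing finitely many disjoint arcs of context curves does not reduce the set of limits.
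\end{quote}

\section{Introduction}\label{intro}

A straight line drawn across a pencil of other lines looks bent. This is Hering's illusion, the prototype of those geometric--optical illusions in which a {\em target} is distorted by a {\em context}. A recurrent idea in research on space perception is that perceived geometry is not fixed but varies with the stimulus \cite{Wag85}. Ehm and Wackermann \cite{EW12,EW16} gave it a precise form for illusions of Hering type: the context perturbs the metric of the visual field, and the percept of the target is a shortest path in the perturbed metric. They computed the percepts to first order and tested them experimentally. They also found that the induced curvature can change sign, so that none of the classical non-Euclidean geometries describes the result in general.

Which geometries, then, can a context induce? The answer says what the theory permits and what it forbids. Since distances are only ever known with finite precision, the appropriate object is the set of geometries that contexts can reproduce to any desired accuracy.

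We determine this set completely. Apart from the evident bounds on lengths there is a single restriction, a pointwise bound on volume. Its necessity follows from known ideas in metric geometry. The main result is its sufficiency, which holds for arbitrary length metrics within those bounds and in every dimension.

The method also bears on two limitations pointed out in \cite{EW12}. One is that the density of the context does not enter the model. We allow parts of the context to be deleted and find the exact range of geometries for each density. The other is that an actual drawing contains only finitely many curves. We show that these curves do not restrict the range at all, unless one also restricts the way they are interpolated.

Section~\ref{IP} poses the problem and Section~\ref{ana} states its solution. Examples follow in Section~\ref{exs}. Limitations and earlier work are discussed in Section~\ref{disc}. The proofs are collected in the Appendix.

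\section{Inverse problem for Hering type illusions}\label{IP}

Fix $n\ge2$ and $\alpha>0$, and put $\lambda=\sqrt{1+2\alpha}$. The drawing plane is the case $n=2$. A {\em context} is a $C^\infty$ unit vector field $v$ on $\R^n$; its stream lines are the context curves. Following \cite{EW12}, we associate with it the tensor
\begin{equation}\label{metric}
G_v(x)=I+2\alpha\,v(x)\otimes v(x),
\end{equation}
and we write $d_v$ for the Riemannian distance of $G_v$. A {\em percept} of the segment from $x$ to $y$ is a $d_v$-shortest path between these points.

Lengths are multiplied by $\lambda$ along $v$ and are unchanged across it. Thus $d_v$ belongs to the class $\cL$ of length metrics $d$ on $\R^n$ with
$$
|x-y|\le d(x,y)\le\lambda\,|x-y| .
$$
(In a length metric, the distance of two points is the infimum of the lengths of paths joining them.) Convergence of distance functions always means uniform convergence on bounded sets. The class $\cL$ is compact, by the Arzel\`a--Ascoli theorem and because the existence of midpoints passes to the limit.

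\medskip\noindent
{\bf Inverse problem:} {\em Describe the closure $\cM$ of the set of all $d_v$.}

\medskip\noindent
We call the members of $\cM$ {\em attainable}. If $d_{v_k}\to d$ and two points are joined by a unique $d$-shortest path, then the percepts converge to that path, again by Arzel\`a--Ascoli. Hence $\cM$ governs perceived shapes as well as distances.

Two notions are needed to state the answer. Let $\cP$ be the class of all pseudometrics $\rho$ on $\R^n$ with $\rho(x,y)\le\lambda|x-y|$. By Kirchheim's theorem \cite{Kir94}, each $\rho\in\cP$ has at almost every $x$ a {\em metric differential}, that is, a seminorm $\rho_x$ with
\begin{equation}\label{md}
\rho(y,z)=\rho_x(y-z)+o(|y-x|+|z-x|)\qquad(y,z\to x).
\end{equation}
The {\em volume density} of a seminorm $N$ is
\begin{equation}\label{J}
J(N)=\min\big\{\sqrt{\det Q}\,:\ Q=Q^{T}\ge I,\quad N(\xi)^2\le\langle\xi,Q\xi\rangle\ \mbox{ for all }\xi\,\big\}.
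\end{equation}
For $N=d_x$ with $d\in\cL$, the condition $Q\ge I$ is automatic. Then $J(N)$ is the volume of the Euclidean unit ball divided by the volume of the largest ellipsoid inside the unit ball of $N$, its John ellipsoid. This is the density of the inscribed Riemannian volume \cite{Iva09}. For a Riemannian metric it is the usual volume density.

\begin{rem}\label{VP}
{\em The first functional proposed in \cite{EW12} has the integrand $|\dot x|\,(1+\alpha\cos^2\angle(\dot x,v))$. This lies between the line element of (\ref{metric}) and $1+\alpha^2/2$ times it. Our results therefore describe the distances of that model up to this factor, which is $1.00125$ at the experimental value $\alpha=0.05$.}
\end{rem}

\section{Analysis of the inverse problem}\label{ana}

\subsection{The attainable geometries}

\begin{thm}\label{main}
A distance function $d$ on $\R^n$ is attainable if and only if $d\in\cL$ and
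\begin{equation}\label{cond}
J(d_x)\le\lambda\qquad\mbox{for almost every }x .
\end{equation}
\end{thm}

Each $G_v$ has volume density $\lambda$, and each stretches only one direction at a point. The theorem says that the first property survives in the limit as an inequality, while the second leaves no further trace. There is no condition on curvature, and the norms $d_x$ need not come from inner products.

Three difficulties have to be overcome to prove sufficiency.

\begin{enumerate}
\item[(a)] Where two contexts are joined, $v$ has to turn, and the seam may offer a shortcut however thin it is. We place the seams along fractal hypersurfaces that no shortest path can follow (Appendix~A2).
\item[(b)] At any given scale, $d$ is close to a norm only outside a set of small volume, and shortest paths may run inside that set. Averaging does not help, as it can violate (\ref{cond}). We inflate the exceptional set by means of an optimal transport map. The metric then becomes almost $(n-1)$-dimensional there, and induction on $n$ applies (A3).
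\item[(c)] This produces an attainable metric that is at least $d$. To reach $d$ itself, we insert herringbone patterns along finitely many of its shortest paths (A4).
\end{enumerate}

\subsection{Partially deleted contexts}

A {\em partial context} is a pair $(v,W)$ consisting of a context $v$ and an open set $W$ on which it is displayed. Its tensor is $I+2\alpha\,1_W\,v\otimes v$. The infimum of the corresponding lengths of Lipschitz paths defines a metric $d_{v,W}\in\cL$. A sequence of partial contexts has {\em coverage} $m$ if $1_{W_k}\to m$ weakly$^*$ in $L^\infty(\R^n)$. Thus $m(x)$ is the limiting fraction of the field near $x$ that carries context.

\begin{thm}\label{cover}
Let $d\in\cL$, and let $m:\R^n\to[0,1]$ be measurable. There is a sequence of partial contexts with coverage $m$ whose distances converge to $d$ if and only if
\begin{equation}\label{condm}
J(d_x)\le1+(\lambda-1)\,m(x)\qquad\mbox{for almost every }x .
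\end{equation}
\end{thm}

In particular, the least amount of context that an attainable $d$ requires within a bounded region $\Omega$ is
$$
\frac1{\lambda-1}\int_\Omega\big(J(d_x)-1\big)\,dx .
$$
It is proportional to the excess of the inscribed Riemannian volume over the physical volume.

\subsection{Finite arrays and single percepts}

In \cite{EW12} the vector field is regarded as an interpolation of the finitely many curves that are drawn. The next result shows how much depends on the choice of interpolation.

\begin{prop}\label{sample}
Let $v_0$ be a context, and let $A$ be a union of finitely many disjoint compact simple arcs of its stream lines. Every attainable $d$ is a limit of distances $d_v$ with $v=v_0$ on $A$.
\end{prop}

For a single target, the possible shapes have an elementary description. Let $\gamma$ be a rectifiable simple arc parameterized by Euclidean length, and put
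$$
q(\gamma)=\sup_{s\ne t}\ \frac{|t-s|}{|\gamma(t)-\gamma(s)|}\,.
$$

\begin{prop}\label{arc}
If $\gamma$ is a uniform limit of suitably parameterized percepts, then $q(\gamma)\le\lambda$. If $q(\gamma)<\lambda$, then $\gamma$ is such a limit, of percepts having the same endpoints as $\gamma$.
\end{prop}

Applying this to the two legs of an isosceles triangle, one finds that the supremum of the lateral deflection of a target of length $\ell$ is $\ell\sqrt{\alpha/2}$. For a fixed context the deflection is only of order $\alpha$ \cite{EW12}.

\section{Examples}\label{exs}

\noindent
{\bf Type 1} (norms): A uniform magnification $c\,|x-y|$ is attainable exactly when $1\le c\le\lambda^{1/n}$. In the plane with $\alpha=0.05$, lengths can thus be increased by $4.9\%$ in one direction, but only by $2.4\%$ in all directions at once. The planar $\ell^p$ norm with $1\le p\le2$ has as its John ellipse the disc of radius $2^{1/2-1/p}$. It is therefore attainable exactly when $2^{2/p-1}\le\lambda$. So non-Riemannian limits occur for every $\alpha>0$, and the city-block metric occurs exactly for $\alpha\ge3/2$.

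\medskip\noindent
{\bf Type 2} (displacements): Other models represent an illusion by a displacement of the image points \cite{FSC18}. Let $f$ be a bi-Lipschitz homeomorphism of $\R^n$. The metric $|f(x)-f(y)|$ is attainable exactly when, almost everywhere, all singular values of $Df$ are at least $1$ and $|\det Df|\le\lambda$. In that case a single sequence of contexts makes the percepts of {\em all} targets converge to $f$-preimages of straight segments. This applies to $f=(\mathrm{id}+g)/(1-s)$ for any displacement field $g$ whose Lipschitz constant $s<1$ satisfies $(1+s)^n\le\lambda(1-s)^n$.

\medskip\noindent
{\bf Type 3} (elliptic geometry): Let $n=2$. An open cap of angular radius $r<\pi$ on the unit sphere can be mapped homeomorphically and locally isometrically onto an open subset of some attainable geometry if and only if
\begin{equation}\label{cap}
\lambda\cos^2(r/2)\ge1 .
\end{equation}
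For necessity, consider a concentric cap of radius $t<r$. Its image has Euclidean perimeter at most $2\pi\sin t$ and, by (\ref{cond}), Euclidean area at least $2\pi(1-\cos t)/\lambda$. The isoperimetric inequality gives $\lambda\cos^2(t/2)\ge1$.

For sufficiency, use Lambert's projection, sending angular distance $t$ to the radius $2\sin(t/2)\cos(r/2)$. In this chart the spherical metric stretches the radial and circular directions by
$$
\frac1{\cos(t/2)\cos(r/2)}\qquad\mbox{and}\qquad\frac{\cos(t/2)}{\cos(r/2)}\,.
$$
Both factors are at least $1$, and their product is at most $\lambda$. Continue them outside the disc by their values on the rim, and apply Theorem~\ref{main}. For $\alpha=0.05$ the largest cap has a radius of about $25^\circ$.

\section{Discussion}\label{disc}

The scope of these results is limited in several ways.

1.~They concern the mathematical model. The approximating contexts become arbitrarily fine, and there is no reason to expect that the model describes human vision at such scales. The necessary conditions apply to every context, whereas the converse statements describe what the theory allows.

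2.~We obtain approximation, without a rate. We do not decide which metrics are exactly isometric to some $d_v$.

3.~The description is exact for the tensor (\ref{metric}). For the first functional of \cite{EW12} it holds only up to the factor in Remark~\ref{VP}, and the hyperbolic base geometry of \cite{EW16} is not treated.

The closest earlier work belongs to homogenization theory. Acerbi and Buttazzo \cite{AB84} showed that limits of Riemannian metrics can be non-Riemannian. Braides, Buttazzo and Fragal\`a \cite{BBF02} and Davini \cite{Dav05} proved that isotropic Riemannian metrics are dense among symmetric Finsler metrics. The idea of laying fast paths through a slow medium comes from this literature. There, however, a medium that is slowest in all directions is available. Here none is, and the main problem is to find out how slow a medium can be built. Davini and Ponsiglione \cite{DP07} obtained bounds for mixtures of two isotropic phases in prescribed proportions. Theorem~\ref{cover} solves the analogous problem for a Euclidean and a uniaxial phase; it does not address theirs. Bounds for polycrystals with pointwise constraints were studied in plasticity and dielectric breakdown \cite{KL98,GNP01}. We know of no earlier description of the full closure for the metrics (\ref{metric}).

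The necessity of (\ref{cond}) is in essence the lower semicontinuity of the inscribed Riemannian volume, for which see Ivanov \cite{Iva09}. Our proof of it uses John's decomposition in the manner of Burago and Ivanov \cite{BI95}. Ivanov also relates this volume to Riemannian filling volumes. That concerns total volume, whereas here every eigenvalue of the approximating tensors is prescribed at every point.

Up to a constant factor, (\ref{metric}) is also the metric of an activated nematic sheet. Griniasty, Aharoni and Efrati \cite{GAE19} treated the exact inverse problem for such sheets locally and found obstructions to global smooth solutions. Theorem~\ref{main} answers the global question for approximation of intrinsic distances on the plane. The shear laminates in Lemma~\ref{lam} are familiar from nematic elastomers \cite{DD02}. Hypersurfaces without rectifiable curves are known from \cite{DT99}. Maps that inflate a planar set of small area were constructed by Fischer and Kneuss \cite{FK} from a covering theorem of Alberti, Cs\"ornyei and Preiss. Lemma~\ref{squeeze} is a statement of that kind, read off from standard transport theory, and we claim no novelty for it.

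In summary, the model of \cite{EW12} has a sharply delimited range: it bounds lengths and one volume density, and it imposes nothing else on limiting distances. By Proposition~\ref{sample}, its specific predictions for a drawn figure rest on the assumption that the drawn curves are interpolated without fine oscillation. That assumption should be counted among the postulates of the theory.

\section*{Appendix}

Balls $B(z,h)$ are closed and Euclidean, and $|E|$ denotes Lebesgue measure. An inequality between pseudometrics holds ``on'' a set if it holds for all pairs of its points. A seminorm $N$ is identified with the pseudometric $N(x-y)$, and $\Phi^*\rho(x,y)=\rho(\Phi(x),\Phi(y))$. The distances of contexts, and those of partial contexts, form classes that are invariant under Euclidean motions and under the rescalings $d\mapsto h^{-1}d(x_0+h\,\cdot\,,x_0+h\,\cdot\,)$.

\subsection*{A1. The volume bound}

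\pf{Proof of necessity in Theorems \ref{main} and \ref{cover}}
Theorem~\ref{main} is the case $W_k=\R^n$. Let $G_k$ and $d_k$ be the tensors and distances of partial contexts with coverage $m$, and let $d_k\to d$. Then $\sqrt{\det G_k}=1+(\lambda-1)1_{W_k}$ tends weakly$^*$ to $\mu=1+(\lambda-1)m$. Rescale about a Lebesgue point of $m$ at which (\ref{md}) holds, and pass to a diagonal sequence. This reduces the claim to the case where $d$ is a norm $N$ and $\mu$ is constant.

Let $Q$ be the minimizer in (\ref{J}), and let $A=Q^{1/2}$. By John's theorem \cite{Joh48} there are finitely many unit vectors $e_i$ and weights $c_i>0$ with
$$
\sum c_i\,e_i\otimes e_i=I,\qquad \sum c_i=n,\qquad |\langle e_i,A\xi\rangle|\le N(\xi)\quad\mbox{for all }\xi .
$$
With $C$ the unit cube, put
$$
u_{i,k}(x)=\min_{y\in C}\big(\langle e_i,Ay\rangle+d_k(x,y)\big),\qquad U_k=\sum c_i\,u_{i,k}\,e_i .
$$
Then $u_{i,k}(x)\to\langle e_i,Ax\rangle$ and $U_k(x)\to Ax$ uniformly on $C$. Each $u_{i,k}$ is 1-Lipschitz for $d_k$. Differentiation along lines of rational direction therefore gives $|G_k^{-1/2}\nabla u_{i,k}|\le1$ almost everywhere. Hence the singular values of
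$$
DU_k\,G_k^{-1/2}=\sum c_i\,e_i\otimes G_k^{-1/2}\nabla u_{i,k}
$$
have sum at most $n$, and so product at most $1$. Thus $\det DU_k\le\sqrt{\det G_k}$. Jacobian determinants of uniformly Lipschitz maps converge weakly under uniform convergence. Integration over $C$ yields $J(N)=\det A\le\mu$. \done

\subsection*{A2. Joining contexts}

Call a curve $\gamma:[0,T]\to\R^n$ {\em regular} if $|t-s|/\lambda\le|\gamma(t)-\gamma(s)|\le|t-s|$ for all $s,t$. Shortest paths of any $d\in\cL$, parameterized by $d$-length, are regular.

\begin{lem}\label{wall}
There is an open set $S$ with $B(0,\frac18)\subset S\subset B(0,\frac14)$ such that $\gamma^{-1}(\partial S)$ is a null set for every regular curve $\gamma$.
\end{lem}

\pf{Proof}
The function $g(x)=\dist(x,\Z^n)^2$ is periodic, Lipschitz, and constant on no segment. By compactness there is $c>0$ such that, for every $x$ and every unit vector $e$, some $s\in[0,1]$ satisfies $|g(x+se)-g(x)|\ge c$. For $b\ge2$ put
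$$
f(x)=|x|+\sum_{j\ge1}b^{-j}g(b^{2j}x),\qquad S=\{f<\tfrac14\}.
$$
Estimate the terms before the $j$-th by their Lipschitz constants, and those after it by their suprema. For $|y|\le2$ this gives
\begin{equation}\label{rough}
b^j\big(f(x+b^{-2j}y)-f(x)\big)=g(b^{2j}x+y)-g(b^{2j}x)+O(1/b),
\end{equation}
uniformly in $x$ and $j\ge1$. Fix $b$ so large that the error is at most $c/2$ and the series is less than $1/8$. The inclusions for $S$ follow.

Suppose that $Z=\{t:f(\gamma(t))=1/4\}$ has positive measure. Take a density point $t$ of $Z$ where $\gamma$ is differentiable, and put $x=\gamma(t)$ and $e=\dot\gamma(t)/|\dot\gamma(t)|$. Choose $s_j$ as above for the point $b^{2j}x$. By density there are $t_j\in Z$ with $\gamma(t_j)=x+b^{-2j}y_j$ and $y_j=s_je+o(1)$. For $y=y_j$ the left side of (\ref{rough}) vanishes, while the right side has modulus at least $c/2-o(1)$. This is a contradiction. \done

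Let $\Lambda=(8n)^{-1}\Z^n$. Every point is within $1/16$ of $\Lambda$, so the sets $z+S$, $z\in\Lambda$, cover $\R^n$. The union $\Gamma$ of their boundaries is closed and periodic. Every regular curve spends time zero in $\Gamma$. In particular $|\Gamma|=0$, by Fubini's theorem.

\begin{lem}\label{patch}
For every $\eps\in(0,1)$ there is $\eta>0$ with the following property. Given $h>0$ and contexts $v_z$, $z\in h\Lambda$, there is a context $v$ for which (a) and (b) hold. In both, $R=2\lambda\eps\,(\lambda|x-y|+h)$.

(a) Let $\rho\in\cP$. Suppose that $\rho\le d_{v_z}+\eta h$ on $B(z,h)$ whenever this ball meets a given $d_v$-shortest path from $x$ to $y$. Then $\rho(x,y)\le d_v(x,y)+R$.

(b) Let $\gamma$ be a shortest path from $x$ to $y$ for some $d\in\cL$. Call $B(z,h)$ deficient unless $d_{v_z}\le d+\eta h$ on its intersection with $\gamma$. Let $Z$ be the set of times at which $\gamma$ lies in a deficient ball. Then $d_v(x,y)\le d(x,y)+R+\lambda|Z|$.

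The same holds for partial contexts.
\end{lem}

\pf{Proof}
There is $\delta\in(0,\eps/16)$ such that every regular curve of duration at most $1$ spends time at most $\eps/2$ within distance $2\delta$ of $\Gamma$. Otherwise, after lattice translations, counterexamples with $\delta\to0$ would have a regular limit curve. It would spend time at least $\eps/2$ in every neighborhood of $\Gamma$, hence in $\Gamma$.

Any two contexts are smoothly homotopic, since $\R^n$ is contractible and the sphere is connected. Insert a mollified indicator function of $z+hS$ as the parameter of such a homotopy. This overwrites a given context by $v_z$ on $z+hS$, with the transition confined to the $\delta h/2$-neighborhood of the boundary. Enumerate $h\Lambda$ and do this for each $z$ in turn. The process stabilizes on every bounded set and defines a context $v$. Let the {\em cell} $C_z$ consist of the points for which $z+hS$ is the last set containing them. For partial contexts, let $W$ be the union of the sets $W_z\cap\mathrm{int}\,C_z$.

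If $p\in C_z$ and $\dist(p,h\Gamma)>\delta h$, then the new tensor agrees with that of $v_z$ on $B(p,\delta h/2)$. Put $\tau=\delta/(4\lambda)$ and $\eta=\eps\tau$. If $|p'-p|\le\tau h$, then every path from $p$ to $p'$ that is no longer than the segment, for either tensor, stays in that ball. Hence
\begin{equation}\label{local}
d_v(p,p')=d_{v_z}(p,p').
\end{equation}

Cut a regular curve of duration $T$ into steps of duration $\tau h$ and a shorter remainder. Call a step {\em clean} if it starts at distance greater than $\delta h$ from $h\Gamma$. A clean step starting in $C_z$ lies in $B(z,h)$, and its endpoints satisfy (\ref{local}). The other steps lie within $2\delta h$ of $h\Gamma$. Together with the remainder they last at most $\frac\eps2(T+h)+\tau h\le\eps(T+h)$.

For (a), apply this to the $d_v$-shortest path, so that $T=d_v(x,y)\le\lambda|x-y|$. The endpoints of a clean step have $\rho$-distance at most $(1+\eps)\tau h$. For any other piece the $\rho$-distance is at most $\lambda$ times the duration. Summing gives $\rho(x,y)\le(1+\eps)T+\lambda\eps(T+h)\le T+R$.

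For (b), sum $d_v$-distances along $\gamma$ in the same way. The clean steps whose balls are deficient last at most $|Z|$ in total. \done

Call $\rho\in\cP$ {\em dominated} if $\rho\le d$ for some $d\in\cM$. Since $\cM$ is compact, limits of dominated pseudometrics are dominated. Define the {\em defect}
$$
\df(\rho,z,h)=\inf_v\ \sup_{x,y\in B(z,h)}\ \frac{\rho(x,y)-d_v(x,y)}{h}\,.
$$
A dominated $\rho$ has defect zero on every ball. Conversely, if $\df(\rho,0,r)=0$ for all $r$, then $\rho$ is dominated, by compactness. Put $\kappa=3\lambda$.

\begin{lem}\label{scale}
For every $\eps>0$ there is $\eta^*(\eps)>0$ with the following property. If $\rho\in\cP$, $0<h\le r$, and $\df(\rho,z,h)<\eta^*(\eps)$ for all $z\in B(z_0,\kappa r)$, then $\df(\rho,z_0,r)<\eps$.
\end{lem}

\pf{Proof}
For any context, shortest paths between points of $B(z_0,r)$ stay in $B(z_0,(1+\lambda)r)$. They meet only balls $B(z,h)$ with $z\in B(z_0,\kappa r)$. Apply Lemma~\ref{patch}(a) with an $\eps'\in(0,1)$ such that $2\lambda\eps'(2\lambda+1)<\eps$. \done

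\subsection*{A3. Making all distances large enough}

\begin{lem}\label{lam}
(a) If $\rho$ is dominated and $\Phi:\R^n\to\R^n$ is 1-Lipschitz, then $\Phi^*\rho$ is dominated.

(b) Every seminorm $N$ with $J(N)\le\lambda$ is dominated.
\end{lem}

\pf{Proof}
Call a matrix $A$ dominated if the seminorm $|A\xi|$ is. By Lemma~\ref{scale}, a pseudometric $\rho\in\cP$ is dominated if there are dominated matrices $A(z)$ with
\begin{equation}\label{freeze}
\rho(x,y)\le|A(z)(x-y)|+o(h)\quad\mbox{on }B(z,h),
\end{equation}
locally uniformly in $z$. Let $\cA_k$ be the set of matrices having at most $k$ singular values greater than $1$, with product of these at most $\lambda$. This set is preserved under right multiplication by matrices of norm at most $1$. Each member of $\cA_1$ is dominated by the distance of a constant context.

(a) By approximation we may assume that $\rho=d_v$ and that $\Phi$ is smooth. Then $\Phi^*\rho$ satisfies (\ref{freeze}) with $A(z)=G_v(\Phi(z))^{1/2}D\Phi(z)\in\cA_1$.

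(b) By (\ref{J}) it suffices to treat $\cA_n$. Assume that the members of $\cA_k$ are dominated, and let $A\in\cA_{k+1}\setminus\cA_k$. After orthogonal transformations, and after raising small singular values to $1$, we have $A=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1,\sigma_2>1$. Put $s^2=(\sigma_1^2-1)(\sigma_2^2-1)$, and let $A_\pm$ be $A$ with its upper left block replaced by
$$
\begin{pmatrix}\sigma_1&\pm s\\0&\sigma_2\end{pmatrix}.
$$
This block has singular values $\sigma_1\sigma_2$ and $1$, so $A_\pm\in\cA_k$. Let $f_j(t)$ be $j\sin(jt)$ truncated to $[-1,1]$, and put
$$
F_j(x)=\Big(\sigma_1x_1+s\int_0^{x_2}f_j,\ \ \sigma_2\int_0^{x_2}|f_j|,\ \ \sigma_3x_3,\ \dots,\ \sigma_nx_n\Big).
$$
These maps are $C^1$, and $DF_j=A_\pm\,\mathrm{diag}(1,|f_j|,1,\dots,1)\in\cA_k$ everywhere. By (\ref{freeze}), the pseudometric $|F_j(x)-F_j(y)|$ is dominated. Since $F_j(x)\to Ax$ locally uniformly, so is $A$. \done

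\begin{lem}\label{squeeze}
Let $M\ge1$ and $\eps>0$. For every compact set $E$ of sufficiently small measure, depending only on $M,\eps,n$, there is a smooth 1-Lipschitz map $\Phi$ with $|\Phi(x)-x|\le\eps$ for all $x$, whose derivative is symmetric and has an eigenvalue in $(0,1/M]$ at every point of $\Phi^{-1}(E)$.
\end{lem}

\pf{Proof}
If $|E|$ is small, we can cover $E$ by a finite union $U$ of open balls such that $M^n|U|=|B(0,r)|$ with $0<r\le\eps$. By Brenier's theorem \cite{Bre91} there is a convex $r$-Lipschitz function $\phi$ on $\R^n$ whose gradient carries the uniform distribution on $U$ to that on $B(0,r)$. Its pointwise (Alexandrov) Hessian has determinant $M^n$ almost everywhere in $U$ \cite{McC97}, hence trace at least $nM$. The singular part of the Hessian of a convex function is nonnegative. Therefore $\Delta\phi\ge nM$ in $U$ in the sense of distributions.

After mollification, $\phi$ is smooth, convex and $r$-Lipschitz, and $D^2\phi$ has an eigenvalue at least $M$ at every point of $E$. The map $\mathrm{id}+\nabla\phi$ is a diffeomorphism of $\R^n$. Its inverse $\Phi$ moves points by at most $r$ and satisfies $D\Phi=(I+D^2\phi\circ\Phi)^{-1}$. \done

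The next lemma is the central step.

\begin{lem}\label{dom}
If $\rho\in\cP$ and $J(\rho_x)\le\lambda$ almost everywhere, then $\rho$ is dominated.
\end{lem}

\pf{Proof}
We use induction on the dimension. In dimension one, $d_v=\lambda|x-y|$ and there is nothing to prove. Let $n\ge2$.

{\em Hyperplanes.} Let $\pi_H$ be the orthogonal projection onto an affine hyperplane $H$. We claim that $\pi_H^*\rho$ is dominated. If $Q\ge I$, the restriction of $Q$ to a hyperplane has determinant at most $\det Q$. By Fubini's theorem, $\rho|_H$ therefore satisfies the hypothesis of the lemma for almost every $H$ with a given normal. By induction it is dominated within $H$. A context on $H$, extended constantly in the normal direction, induces a Riemannian product, for which $\pi_H$ does not increase distances. This proves the claim for almost every such $H$, and by passage to the limit for every $H$.

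{\em The exceptional set.} Fix $r>0$ and $\eps\in(0,1)$. Put $\eta_1=\eta^*(\eps)$ and $\eta_2=\eta^*(\eta_1)$, and choose $M\ge1$ with $2\lambda/M<\eta_2$. For $0<h\le r$ let
$$
Y_h=\{y\in B(0,\kappa r+1):\ \df(\rho,y,h)\ge\eta_1\},\qquad E_h=\{x:\ \dist(x,Y_h)\le\kappa h\}.
$$
Suppose that (\ref{md}) holds at $x$ and $J(\rho_x)\le\lambda$. Then $\rho_x$ is dominated, by Lemma~\ref{lam}(b), and so $x\notin E_h$ for all small $h$. The compact sets $E_h$ are uniformly bounded, whence $|E_h|\to0$. Fix $h$ so small that Lemma~\ref{squeeze} applies to $E_h$. Let $\Phi$ be the resulting map, and put $\rho'=\Phi^*\rho\in\cP$. We show that
\begin{equation}\label{claim}
\df(\rho',z,h)<\eta_1\qquad\mbox{for all }z\in B(0,\kappa r).
\end{equation}

{\em Case 1: $\Phi(z)\notin Y_h$.} Since $\Phi(z)\in B(0,\kappa r+1)$, there are a context $v$ and a number $\eta'<\eta_1$ with $\rho\le d_v+\eta'h$ on $B(\Phi(z),h)$. Then $\rho'\le\Phi^*d_v+\eta'h$ on $B(z,h)$. As $\Phi^*d_v$ is dominated, (\ref{claim}) follows.

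{\em Case 2: $\Phi(z)\in Y_h$.} Now $\Phi$ maps $B(z,\kappa h)$ into $E_h$. For $z'\in B(z,\kappa h)$, take an eigenvector of $D\Phi(z')$ with eigenvalue at most $1/M$, and let $H$ be the hyperplane through $\Phi(z')$ normal to it. Because $D\Phi(z')$ is symmetric,
$$
|\Phi(x)-\pi_H\Phi(x)|\le h'/M+o(h')\qquad\mbox{for }x\in B(z',h'),
$$
uniformly in $z'$ as $h'\to0$. Consequently
$$
\rho'\le\Phi^*\pi_H^*\rho+2\lambda h'/M+o(h')\qquad\mbox{on }B(z',h').
$$
The first term on the right is dominated, by the claim on hyperplanes and Lemma~\ref{lam}(a). So for some small $h'\le h$ we have $\df(\rho',z',h')<\eta_2$ for all $z'\in B(z,\kappa h)$. Lemma~\ref{scale} gives (\ref{claim}).

By (\ref{claim}) and a second application of Lemma~\ref{scale}, $\df(\rho',0,r)<\eps$. Since $|\rho-\rho'|\le2\lambda\eps$, it follows that $\df(\rho,0,r)\le\eps+2\lambda\eps/r$. As $\eps$ and $r$ were arbitrary, $\rho$ is dominated. \done

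\subsection*{A4. Matching the distances}

\begin{lem}\label{line}
Let $d\in\cL$ be dominated, and suppose that $d(x,y)=c\,|x-y|$ on a straight line $L$. Then some $d'\in\cM$ satisfies $d'\ge d$ everywhere and $d'=d$ on $L$.
\end{lem}

\pf{Proof}
Let $L$ be the $x_1$-axis. Since $1\le c\le\lambda$, there is $\theta_0\in[0,\pi/2]$ with $1+2\alpha\cos^2\theta_0=c^2$. Consider the herringbone contexts
$$
v_j=(\cos\theta,\sin\theta,0,\dots,0),\qquad\theta=\theta_0\cos(jx_2).
$$
The entries of their tensors satisfy $g_{11}\ge c^2$, with equality on $L$, and $\langle\xi,G\xi\rangle\ge g_{11}(\xi_1+\xi_2\,g_{12}/g_{11})^2$. Hence the function $c\,(x_1+\int_0^{x_2}g_{12}/g_{11})$ is 1-Lipschitz for $d_{v_j}$. The integrand is bounded and odd in $\theta$, so it has mean zero over its period $2\pi/j$. A subsequential limit $d^0\in\cM$ of the $d_{v_j}$ therefore satisfies $d^0(x,y)\ge c\,|x_1-y_1|$, with equality on $L$.

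For $b>0$ let $\Phi$ move each point $x$ straight towards $L$ by the distance $\min(b,\dist(x,L))$. This map is 1-Lipschitz. So $\rho=\Phi^*d$ lies below some $d^1\in\cM$, by Lemma~\ref{lam}(a). Moreover $|\rho-d|\le2\lambda b$, and $\rho=c\,|x_1-y_1|\le d^0$ on the tube of radius $b$ about $L$.

Apply Lemma~\ref{patch} with $h=b/2$. Choose $v_z$ so that, on $B(z,h)$, the distance $d_{v_z}$ is within $\eta h$ of $d^0$ if this ball meets $L$, and within $\eta h$ of $d^1$ otherwise. Part (a) gives $\rho\le d_v+R$ everywhere. Part (b) gives $d_v\le d+R$ on $L$, no ball being deficient. Let $\eps,b\to0$ and take a subsequential limit. \done

\pf{Proof of sufficiency in Theorem \ref{main}}
Let $d\in\cL$ satisfy (\ref{cond}). It is dominated, by Lemma~\ref{dom}. By equicontinuity it suffices to approximate $d$ on an arbitrary finite set. Join each pair of its points by a $d$-shortest path $\gamma_i$, and let $K$ be the union of these paths.

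Call $x\in K$ {\em ordinary} if all paths through $x$ pass it at interior times, are differentiable there, and have a common tangent line. Then $\gamma_i(t)$ is ordinary for almost every $t$. Indeed, the paths are bi-Lipschitz, and their endpoints and points of non-differentiability form a set of length zero. A point where two paths have different tangent lines is isolated in their intersection, so there are only countably many of those.

Let $x$ be ordinary and $\eta>0$. We claim that for all small $h$ there is a context $w$ with
\begin{equation}\label{two}
d\le d_w+\eta h\ \mbox{ on }B,\qquad d_w\le d+\eta h\ \mbox{ on }K\cap B,
\end{equation}
where $B=B(x,2h)$. To see this, rescale about $x$ along any sequence $h\to0$. A subsequence of the rescaled metrics converges to a dominated member of $\cL$. On the tangent line $L$, this limit is a multiple of the Euclidean metric, because the $\gamma_i$ are shortest paths. The rescaled sets $K\cap B$ lie in shrinking neighborhoods of $L$. Lemma~\ref{line} now gives (\ref{two}) eventually along the subsequence, which proves the claim.

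Given $\eps$, take $\eta$ from Lemma~\ref{patch}. For $z\in h\Lambda$, let $v_z$ satisfy (\ref{two}) with $B=B(z,h)$ if this is possible. Otherwise let it satisfy only the first inequality, which can be done since $d$ is dominated. The resulting context obeys $d\le d_v+R$ everywhere, by Lemma~\ref{patch}(a).

By the claim, an ordinary point lies in no deficient ball once $h$ is small. Hence, for each $\gamma_i$, the measure $|Z|$ in Lemma~\ref{patch}(b) tends to zero with $h$. Thus $d_v\le d+R+o(1)$ on the finite set. Let $h\to0$ and then $\eps\to0$. \done

\subsection*{A5. Coverage}

\pf{Proof of sufficiency in Theorem \ref{cover}}
Let $\cM(m)$ be the set of limits of distances of partial contexts with coverage $m$. It is compact, by a diagonal argument. We first prove the following.

\medskip\noindent
$(*)$ {\em Let $\rho$ be dominated. Suppose that, for almost every $x$, the seminorm $\rho_x$ lies below a member of $\cM(m_0)$, where $m_0$ is the constant $m(x)$. Then $\rho$ lies below a member of $\cM(m)$. If $\rho\in\cL$, then $\rho\in\cM(m)$.}

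\medskip\noindent
Repeat the last construction of A4 with $\rho$ in place of $d$, taking $K=\emptyset$ for the first assertion, and make one change. Whenever $B(z,h)$ misses $K$ and there is a partial context with
$$
\rho\le d_{v,W}+\eta h\ \mbox{ on }B(z,h),\qquad\Big|\int_{C_z}(1_W-m)\Big|\le\eps h^n,
$$
use it at $z$. The estimates for the distances are unaffected.

The set $K$ is closed and null. Let $x\notin K$ be a Lebesgue point of $m$ at which (\ref{md}) and the hypothesis of $(*)$ hold. For small $h$, the change is then made at every $z$ with $x\in B(z,h)$: one takes a sufficiently late term of a sequence with constant coverage $m(x)$ whose limit lies above $\rho_x$. So the unchanged cells occupy a vanishing part of each bounded set. As $h\to0$, every weak$^*$ limit of the indicator functions of the joined display sets is therefore within $(8n)^n\eps$ of $m$. Letting $\eps\to0$, and enlarging the finite set, proves $(*)$.

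Now let $m_0\in[0,1]$ be constant, and put $\mu_0=1+(\lambda-1)m_0$. Display the constant context $(1,0,\dots,0)$ on the stripes where the fractional part of $jx_1$ lies in $(0,m_0)$. The resulting metric is Euclidean after a change of the variable $x_1$, and it tends to $\mu_0^2dx_1^2+dx_2^2+\dots+dx_n^2$ as $j\to\infty$. Define $\cA_k$ as in Lemma~\ref{lam}, with $\mu_0$ in place of $\lambda$. We have just shown that each member of $\cA_1$ lies below a member of $\cM(m_0)$. Applying $(*)$ to the pseudometrics $|F_j(x)-F_j(y)|$ of that lemma, and letting $j\to\infty$, extends this from $\cA_k$ to $\cA_{k+1}$. Hence it holds for every seminorm with $J(N)\le\mu_0$.

If $d\in\cL$ satisfies (\ref{condm}), it is dominated by Lemma~\ref{dom}, and $(*)$ gives $d\in\cM(m)$. \done

\subsection*{A6. Finite arrays and single percepts}

\pf{Proof of Proposition \ref{sample}}
It suffices to approximate $d_w$ for a context $w$. Prolong the arcs slightly along the stream lines, and let $\pi$ be the nearest point projection onto the prolonged arcs. It is smooth near $A$, and $D\pi=v_0\otimes v_0$ on $A$. Let $\chi$ be a smooth cutoff function, equal to $1$ near $A$ and compactly supported where $\pi$ is smooth. The function $\psi(x)=|\chi(x)(x-\pi(x))|$ is a supremum of functions with uniformly bounded Hessians. So $\psi+\frac C2|x|^2$ is convex for some $C>0$.

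For $0<b<1/C$ let $\Phi(x)$ be the minimizer of $y\mapsto\frac12|x-y|^2+b\,\psi(y)$. By strong convexity, $\Phi$ has Lipschitz constant at most $(1-Cb)^{-1}$. It is within $O(b)$ of the identity, and equals it outside the support of $\chi$. It equals $\pi$ near $A$, because the subdifferential of $\psi$ on the arcs is the unit normal ball there. By Lemma~\ref{lam}(a) and rescaling, $\rho=(1-Cb)\,\Phi^*d_w$ is dominated. On balls $B(z,h)$ that meet $A$,
$$
\rho(x,y)\le\lambda\,|\langle v_0(z),x-y\rangle|+o(h)\le d_{v_0}(x,y)+o(h).
$$

Apply Lemma~\ref{patch} with small $h$. Take $v_z=v_0$ if $B(z,h)$ meets $A$, and $v_z=w$ if it misses the support of $\chi$. Otherwise take any $v_z$ with $\rho\le d_{v_z}+\eta h$ on $B(z,h)$. Afterwards overwrite once more by $v_0$ on the union of the sets $z+hS$ of the first kind. The boundary of this union lies in $h\Gamma$, at distance at least $h/16$ from $A$. So the conclusions of the lemma persist, and $v=v_0$ on $A$.

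Let $h$, $\eps$ and $b$ tend to zero in turn, and then shrink the support of $\chi$ to $A$. A subsequential limit $d'$ satisfies $d'\ge d_w$ by part (a), and $d'\le d_w$ locally off $A$ by part (b). By general position, a dense set of pairs of points can be joined by almost $d_w$-shortest polygons meeting $A$ in finitely many points. Hence $d'=d_w$. \done

\pf{Proof of Proposition \ref{arc}}
Each subarc of a percept has Euclidean length at most $\lambda$ times its chord. This passes to the limit, since length is lower semicontinuous.

Conversely, let $\gamma:[0,T]\to\R^n$ have $q=q(\gamma)<\lambda$. Extend the function $\gamma(t)\mapsto t$ to a $q$-Lipschitz function $u$ on $\R^n$. Choose $\delta>0$ with $(1+\delta)^nq\le\lambda$, and put $f=1+\min(\delta,\dist(\cdot,\gamma))$. Let $d\in\cL$ be the distance obtained by minimizing
$$
\int f(x(t))\,\max\Big(|\dot x(t)|,\ \Big|\frac{d}{dt}u(x(t))\Big|\Big)\,dt
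$$
over Lipschitz paths. Differentiation along lines gives, almost everywhere,
$$
d_x(\xi)^2\le(1+\delta)^2\big(|\xi|^2+(q^2-1)\langle e,\xi\rangle^2\big),
$$
where $e$ is a unit vector parallel to $\nabla u(x)$. Thus $J(d_x)\le\lambda$, and $d$ is attainable.

The arc $\gamma$ has length $T$ for this functional, while any path between its endpoints has length at least $T+\int(f-1)|\dot x|\,dt$. So no $d$-shortest path between them contains a point off $\gamma$. Hence $\gamma$ is the unique shortest path, and the percepts in the approximating contexts converge to it. \done

\end{document}
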